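\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}[definition]{Axiom}
\newtheorem{example}[definition]{Example}

\newcommand{\abap}{ABA$^+$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\contr}[1]{\overline{#1}}
\newcommand{\pa}{\leadsto_{<}}
\newcommand{\na}{\leadsto_{\mathrm{n}}}
\newcommand{\ra}{\leadsto_{\mathrm{r}}}
\newcommand{\npa}{\not\leadsto_{<}}
\newcommand{\nna}{\not\leadsto_{\mathrm{n}}}
\newcommand{\nra}{\not\leadsto_{\mathrm{r}}}

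\title{The Fundamental Lemma of \abap:\\
A Short Proof and the Preference Orders for Which It Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Fundamental Lemma for \abap, a formalism of Assumption-Based Argumentation with preferences, under the Axiom of Contraposition.
We give a short proof, based on listing the assumptions from most to least preferred, for all finite frameworks and more generally for those with no infinite ascending chain of preferences.
The lemma was originally stated with no such restriction, and we show that in that generality it is false.
A refinement of our proof then determines its exact scope: a preference order guarantees the lemma for all rule sets satisfying Contraposition if and only if at most one assumption lies above an infinite ascending chain.
\end{abstract}

\section{Introduction}
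\label{sec:intro}

Argumentation models non-monotonic reasoning by selecting sets of arguments that withstand attack.
Much of its theory rests on the \emph{Fundamental Lemma} of \citet{Dung1995}, by which an admissible set stays admissible when something it defends is added to it.
Whenever preferences are allowed to alter attacks, this property has to be examined afresh.

The formalism \abap\ \citep{CT-KR} adds preferences to Assumption-Based Argumentation (ABA) \citep{BDKT1997,Toni2014} by \emph{reversing} any attack that relies on an assumption less preferred than its target.
A reverse attack can hit a set without hitting any one of its members, and so Dung's argument no longer applies.
The central result of \citet[Lemma~3]{CT-NMR} is that the Fundamental Lemma is restored by the principle of \emph{Contraposition}.
Their proof alternates between contraposing a deduction and invoking defence, until a non-reversed attack appears.
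This iteration is run once for conflict-freeness and once more for self-defence, and its termination is argued informally.

In this paper we give a proof with no iteration.
We list the assumptions from most to least preferred and look at the first point where the list reverse-attacks itself.
One application of Contraposition at that point yields an attack that cannot be answered from within the list by a reverse attack (Lemma~\ref{lem:key}).
Conflict-freeness and self-defence both follow directly (Theorem~\ref{thm:main}).
The proof works from the definitions alone.
It applies whenever the list exists, that is, whenever there is no infinite ascending chain of preferences; in particular, it covers every finite framework.

The original statement carries no finiteness or chain condition, and it cannot be proved in that form: Example~\ref{ex:counter} is a countable, totally ordered counterexample.
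We therefore also determine exactly the preference orders for which Contraposition guarantees the lemma.
They are those in which at most one assumption lies above an infinite ascending chain, and the same proof reaches all of them with two short additions (Theorem~\ref{thm:exact}).

Sections~\ref{sec:prelim} and~\ref{sec:abap} fix the definitions.
Section~\ref{sec:main} contains the short proof and its consequences, and Section~\ref{sec:infinite} treats infinite ascending chains.
Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

The definitions in this section and the next are those used by \citet{CT-NMR}.

\begin{definition}
An \emph{ABA framework} $(\LL,\R,\A,\contr{\phantom{a}})$ consists of a language $\LL$, a set $\R$ of rules $\varphi_0 \leftarrow \varphi_1,\dots,\varphi_m$ over $\LL$ (with $m \geqslant 0$, an empty body being written $\top$), a non-empty set $\A \subseteq \LL$ of \emph{assumptions}, and a \emph{contrary} $\contr{\alpha} \in \LL$ for each $\alpha \in \A$.
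Frameworks are taken to be \emph{flat}: no rule has an assumption as its head.
\end{definition}

\begin{definition}
A \emph{deduction} $X \vdash \varphi$ with \emph{support} $X \subseteq \A$ is a finite tree of rule applications with root $\varphi$, such that $X$ is the set of its leaf labels other than $\top$.
\end{definition}

In particular, supports are finite.\footnote{One may also allow supports to contain unused assumptions. Our results hold under that convention too: every attack still has a witness with finite support, Contraposition preserves finiteness, and the conditions defining the rules in our counterexamples are preserved by enlarging the support.}
The sets $\A$ and $\R$ may be infinite.

\section{\abap}
\label{sec:abap}

\begin{definition}
An \emph{\abap\ framework} is an ABA framework together with a preorder $\leqslant$ on $\A$.
We write $x<y$, and say that $x$ is \emph{below} $y$, if $x \leqslant y$ and $y \nleqslant x$.
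\end{definition}

Throughout, $\F$ denotes an \abap\ framework, and all sets are sets of its assumptions.

\begin{definition}
For $y \in \A$, a deduction $X \vdash \contr{y}$ is \emph{reversed} if $x<y$ for some $x \in X$, and \emph{normal} otherwise.
We write:
\begin{itemize}
\item $A \na B$ (\emph{normal attack}) if there is a normal $X \vdash \contr{y}$ with $X \subseteq A$ and $y \in B$;
\item $A \ra B$ (\emph{reverse attack}) if there is a reversed $X \vdash \contr{y}$ with $X \subseteq B$ and $y \in A$;
\item $A \pa B$ ($A$ \emph{$<$-attacks} $B$) if $A \na B$ or $A \ra B$.
\end{itemize}
\end{definition}

By definition, all three relations are preserved when $A$ or $B$ is enlarged; we use this without comment.
We say that $X \vdash \contr{y}$ is \emph{within} $W$ if $X \cup \{y\} \subseteq W$.
Thus $W \ra W$ means that there is a reversed deduction within $W$.

\begin{definition}
A set $E$ is \emph{$<$-conflict-free} if $E \npa E$.
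It \emph{$<$-defends} a set $A$ if $B \pa A$ implies $E \pa B$ for all $B$, and it $<$-defends an assumption $\alpha$ if it $<$-defends $\{\alpha\}$.
The assumptions that $E$ $<$-defends form the set $\Def(E)$.
Further, $E$ is:
\begin{itemize}
\item \emph{$<$-admissible} if it is $<$-conflict-free and $<$-defends $E$;
\item \emph{$<$-complete} if it is $<$-admissible and $\Def(E) \subseteq E$;
\item \emph{$<$-preferred} if it is a maximal $<$-admissible set;
\item \emph{$<$-grounded} if it is a minimal $<$-complete set;
\item \emph{$<$-ideal} if it is maximal among the $<$-admissible sets contained in every $<$-preferred set.
\end{itemize}
\end{definition}

The operator $\Def$ is monotonic, and every $<$-admissible $E$ satisfies $E \subseteq \Def(E)$.

\section{Properties of \abap\ Semantics}
\label{sec:main}

We first state the hypothesis and the conclusion of \citet[Lemma~3]{CT-NMR}.

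\begin{axiom}
$\F$ satisfies \textbf{Contraposition} if, whenever $X \vdash \contr{y}$ with $y \in \A$, we have $(X \setminus \{x\}) \cup \{y\} \vdash \contr{x}$ for every $x \in X$.
\end{axiom}

\begin{definition}
\textbf{The Fundamental Lemma holds in $\F$} if, whenever $S$ is $<$-admissible and $<$-defends $\alpha,\alpha' \in \A$, the set $S \cup \{\alpha\}$ is $<$-admissible and $<$-defends $\alpha'$.
\end{definition}

\subsection{The Fundamental Lemma}

We say that $\F$ satisfies the \emph{chain condition} if there is no infinite chain $x_0<x_1<\cdots$ of assumptions.
Any set of assumptions can then be \emph{listed best first}, meaning that $y$ precedes $x$ whenever $x<y$: keep removing a $<$-maximal element of what remains.
For an infinite set the list is a well-ordering, possibly transfinite.

\begin{lemma}
\label{lem:key}
Suppose $\F$ satisfies Contraposition and the chain condition.
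If $W \ra W$, then there are $u \in W$ and $V \subseteq W \setminus \{u\}$ such that $V \na \{u\}$ and $W \nra V$.
\end{lemma}

\begin{proof}
List $W$ best first.
Among the reversed deductions $X \vdash \contr{y}$ within $W$, choose one for which the last member $u$ of $X$ comes earliest, and let $V$ be the set of predecessors of $u$.
This choice ensures $W \nra V$.
Some member of $X$ is below $y$, so $y$ precedes it and $y \in V$.
Hence the deduction $(X \setminus \{u\}) \cup \{y\} \vdash \contr{u}$ given by Contraposition has its support in $V$.
It is normal, because no predecessor of $u$ is below $u$.
\end{proof}

At no extra cost, we now add any number of $<$-defended assumptions at once.

\begin{theorem}
\label{thm:main}
Suppose $\F$ satisfies Contraposition and the chain condition.
If $S$ is $<$-conflict-free and $S \subseteq T \subseteq \Def(S)$, then $T$ is $<$-admissible.
In particular, the Fundamental Lemma holds in $\F$.
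\end{theorem}

\begin{proof}
A normal attack on $T$ targets a single member of $T$, which $S$ $<$-defends.
This gives (a) below, and (b) follows by taking $B=S$:
\[
\text{(a) if } B \na T, \text{ then } S \pa B;
\qquad\qquad
\text{(b) } S \nna T.
\]

\noindent\emph{Claim. Let $\beta \in \A$ and $W = T \cup \{\beta\}$. If $W \ra W$, then $\beta \notin T$ and $T \pa \{\beta\}$.}

\smallskip
Take $u$ and $V$ from Lemma~\ref{lem:key}.
If $u \notin T$, then $u=\beta$ and $V \subseteq T$, and the Claim follows.
If $u \in T$, then $S \pa V$ by (a).
This attack is normal, since $W \nra V$.
By (b) its target lies outside $T$, so the target is $\beta$, and the Claim follows again.

\smallskip
\emph{$T$ is $<$-conflict-free.}
The Claim, with $\beta \in T$, excludes $T \ra T$.
If $T \na T$, then $S \ra T$ by (a) and (b), which gives $T \ra T$ after all.

\emph{$T$ $<$-defends itself.}
If $B \na T$, then $T \pa B$ by (a).
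If $B \ra T$, then $\{\beta\} \ra T$ for some $\beta \in B$, so $T \pa B$ by the Claim.

For the Fundamental Lemma, take $T = S \cup \{\alpha\}$ and note that $\alpha' \in \Def(S) \subseteq \Def(T)$.
\end{proof}

\subsection{Relations Between Semantics}

The consequences that \citet{CT-NMR} draw from the lemma follow in the standard way.

\begin{corollary}
\label{cor:semantics}
Suppose $\F$ satisfies Contraposition and the chain condition.
Then $<$-preferred sets exist and are $<$-complete, there is a unique $<$-grounded set, and there is a unique $<$-ideal set, which is $<$-complete.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\Def$ preserves $<$-admissibility (take $T=\Def(S)$), and any $<$-conflict-free union of $<$-admissible sets is $<$-admissible (take $S$ and $T$ to be the union).
As supports are finite, this covers unions of chains.

Zorn's Lemma thus gives a $<$-preferred set, and every such set $E$ equals $\Def(E)$ by maximality.
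Iterating $\Def$ transfinitely from $\emptyset$ shows that its least fixed point is $<$-admissible, and hence is the least $<$-complete set.
Finally, let $I$ be the union of the $<$-admissible sets contained in every $<$-preferred set.
It is $<$-conflict-free, hence $<$-admissible, hence the unique $<$-ideal set.
The $<$-admissible set $\Def(I)$ lies in $\Def(E)=E$ for each $<$-preferred $E$, so $\Def(I) \subseteq I$.
\end{proof}

\subsection{Weak Contraposition}

\citet{CT-arXiv} relax Contraposition as follows.
For finite frameworks, our proof adapts by a change in the choice of deduction.

\begin{axiom}
$\F$ satisfies \textbf{Weak Contraposition} if for every reversed $X \vdash \contr{y}$ there are a $<$-minimal element $u$ of $\{x \in X : x<y\}$ and a set $Y \subseteq (X \setminus \{u\}) \cup \{y\}$ with $Y \vdash \contr{u}$.
\end{axiom}

\begin{proposition}
\label{prop:weak}
If $\A$ is finite and $\F$ satisfies Weak Contraposition, then the conclusions of Lemma~\ref{lem:key}, Theorem~\ref{thm:main} and Corollary~\ref{cor:semantics} hold.
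\end{proposition}

\begin{proof}
The hypotheses on $\F$ were used only in Lemma~\ref{lem:key}, so let $W \ra W$.
For $X \subseteq W$, let $X^{\uparrow}$ consist of $X$ and all members of $W$ above some member of $X$.
Choose a reversed $X \vdash \contr{y}$ within $W$ that minimizes $|X^{\uparrow}|$, take $u$ and $Y$ from the axiom, and put $V = X^{\uparrow} \setminus \{u\}$.
By transitivity, no member of $X^{\uparrow}$ is below $u$.
As $Y \subseteq V$, this gives $V \na \{u\}$.
It also gives $V^{\uparrow}=V$, so a reversed deduction within $W$ with support in $V$ would contradict the choice of $X$.
Thus $W \nra V$.
\end{proof}

\section{Infinite Ascending Chains}
\label{sec:infinite}

We now drop the chain condition.

\subsection{Violation of the Fundamental Lemma}

The next example shows that Contraposition alone is not enough.

\begin{example}
\label{ex:counter}
Let $\A = \mathbb{N} \cup \{\alpha,\beta\}$ with $0<1<2<\dots<\alpha<\beta$, and let the contraries be distinct new symbols.
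For finite $X \subseteq \A$ and $y \in \A$, include the rule $\contr{y} \leftarrow X$ exactly when
\[
X \cup \{y\} \text{ contains } \alpha,\ \beta \text{ and at least two numbers.}
\]
Each deduction of a contrary consists of one rule.
Contraposing leaves $X \cup \{y\}$ unchanged, so Contraposition holds.

The set $S=\mathbb{N}$ is $<$-admissible.
Indeed, every rule body contains $\alpha$ or $\beta$, so $S$ is $<$-conflict-free and receives no reverse attacks.
If $B \na S$, then $B$ contains $\alpha$, $\beta$ and some number $n$, and the reversed deduction $\{\alpha,\beta,n\} \vdash \contr{n+1}$ gives $S \ra B$.

Neither $\{\alpha\}$ nor $\{\beta\}$ is $<$-attacked.
Every rule body contains a number, which excludes normal attacks on them, and has at least three members, which excludes reverse attacks on them.
In particular, $S$ $<$-defends $\alpha$.
However, $\{\alpha,0,1\} \vdash \contr{\beta}$ gives $\{\beta\} \ra S \cup \{\alpha\}$, and nothing $<$-attacks $\{\beta\}$.
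So $S \cup \{\alpha\}$ is not $<$-admissible.
\end{example}

Here the iteration in the original proof can run forever: $\{\alpha,\beta,1\}$ attacks $0$ and is reverse-attacked by $2$, then $\{\alpha,\beta,2\}$ attacks $1$ and is reverse-attacked by $3$, and so on.
The failure also reaches the semantics.
Exchanging $\alpha$ and $\beta$ in the argument shows that $S \cup \{\beta\}$ is not $<$-admissible, and $\A$ is not $<$-conflict-free.
Hence $S$ is $<$-preferred but not $<$-complete.

\subsection{The Exact Condition on Preferences}

Call an assumption $\gamma$ \emph{high} if there is an infinite chain $x_0<x_1<\cdots$ with every $x_i<\gamma$.
Example~\ref{ex:counter} has two high assumptions, and we show that this is the only obstacle.
First, Lemma~\ref{lem:key} needs only part of $W$ to be listed best first.

\begin{lemma}
\label{lem:local}
Suppose $\F$ satisfies Contraposition and $W \ra W$.
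If some $\gamma \in W$ is not high and there is no reversed deduction within $W \setminus \{\gamma\}$, then $u$ and $V$ as in Lemma~\ref{lem:key} exist.
\end{lemma}

\begin{proof}
Let $D = \{\gamma\} \cup \{x \in W : x<\gamma\}$, which is downward closed in $W$ and has no infinite ascending chain.
List $W \setminus D$ in any well-order, followed by $D$ best first.
Choose $X \vdash \contr{y}$, $u$ and $V$ as in Lemma~\ref{lem:key}, so that $W \nra V$.
Either $\gamma \in X$ or $\gamma=y$; in both cases $X$ meets $D$, so $u \in D$.
If $y \notin D$, then $y \in V$ at once.
If $y \in D$, then a member of $X$ below $y$ lies in $D$ and follows $y$, so again $y \in V$.
Similarly, every member of $W$ below $u$ follows $u$.
So $(X \setminus \{u\}) \cup \{y\} \vdash \contr{u}$ is normal and has its support in $V$.
\end{proof}

Second, a conflict with only one assumption outside $S$ needs no list at all.

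\begin{lemma}
\label{lem:one}
Suppose $\F$ satisfies Contraposition and $S$ is $<$-admissible.
If there is a reversed deduction within $S \cup \{\gamma\}$, then $S \pa \{\gamma\}$.
\end{lemma}

\begin{proof}
Let $X \vdash \contr{y}$ be such a deduction, with $x \in X$ below $y$, and put $C = X \cup \{y\}$.
As $S$ is $<$-conflict-free, $\gamma \in C$.
Contraposing at $x$ gives $C \setminus \{x\} \vdash \contr{x}$.
Contraposing again if $\gamma \neq x$, we obtain $C \setminus \{\gamma\} \vdash \contr{\gamma}$, whose support lies in $S$.
If this deduction is normal, we are done.
Otherwise $\{\gamma\} \ra S$, and $S \pa \{\gamma\}$ by $<$-admissibility.
\end{proof}

\begin{theorem}
\label{thm:exact}
For a preorder $\leqslant$ on a non-empty set $\A$, the following are equivalent.
\begin{enumerate}
\item[(i)] At most one member of $\A$ is high.
\item[(ii)] The Fundamental Lemma holds in every \abap\ framework with assumptions $\A$ and preferences $\leqslant$ that satisfies Contraposition.
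\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i).
Let $S$ be $<$-admissible, $\alpha \in \Def(S)$ and $T = S \cup \{\alpha\}$.
In the proof of Theorem~\ref{thm:main} only the Claim used the chain condition, so let $W = T \cup \{\beta\}$ satisfy $W \ra W$.
We have $S \npa \{\alpha\}$, since otherwise $S$ would $<$-attack itself.
By Lemma~\ref{lem:one} there is then no reversed deduction within $T$.
Hence $\beta \notin T$, and in particular $\beta \neq \alpha$.
If there is a reversed deduction within $S \cup \{\beta\}$, the same lemma gives the Claim.
Otherwise there is none within $W \setminus \{\alpha\}$ and none within $W \setminus \{\beta\}$.
One of $\alpha,\beta$ is not high, so Lemma~\ref{lem:local} supplies $u$ and $V$, and the Claim follows as before.

Conversely, suppose that distinct $\alpha$ and $\beta$ lie above infinite ascending chains $P$ and $Q$, respectively.
If $P \cap Q$ is infinite, replace both chains by it.
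After discarding finitely many elements, $P$ and $Q$ are equal or disjoint, and contain neither $\alpha$ nor $\beta$.
We repeat Example~\ref{ex:counter} with $S = P \cup Q$, including the rule $\contr{y} \leftarrow X$ exactly when $X \cup \{y\}$ contains $\alpha$, $\beta$, two members of $P$ and two members of $Q$.

As before, Contraposition holds, and $S$ is $<$-conflict-free and receives no reverse attacks.
Suppose $X \vdash \contr{y}$ with $y \in S$, say $y \in P$.
Choose $y' \in P$ above all members of the finite non-empty set $X \cap P$.
Then $\contr{y'} \leftarrow X$ is a rule and gives $S \ra X$.
So $S$ is $<$-admissible.
Every rule body meets both $P$ and $Q$ and has at least three members, so neither $\{\alpha\}$ nor $\{\beta\}$ is $<$-attacked.
Finally, some rule for $\contr{\beta}$ has its body in $S \cup \{\alpha\}$, whence $\{\beta\} \ra S \cup \{\alpha\}$.
Thus $S$ $<$-defends $\alpha$ but $S \cup \{\alpha\}$ is not $<$-admissible, and (ii) fails.
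\end{proof}

\section{Related and Future Work}
\label{sec:related}

The closest work is that of \citet{CT-NMR}, to whom the statement under Contraposition is due.
The version under Weak Contraposition is Lemma~13 of \citet{CT-arXiv}.
Since Contraposition implies Weak Contraposition, Example~\ref{ex:counter} shows that this version does not extend to all infinite frameworks either.

Several ingredients of our proof are borrowed.
Contraposing at a least preferred premise to obtain a successful attack is the basic step of \citet{CT-NMR}, and has a counterpart in ASPIC$^+$ \citep{MP2013}.
Facts (a) and (b) in Theorem~\ref{thm:main} come from the argument of \citet{Dung1995}.
Going through premises in decreasing order of priority is familiar from the preferred subtheories of \citet{Brewka1989}, and the measure in Proposition~\ref{prop:weak} is akin to the multiset ordering of \citet{DM1979}.
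Our contribution to the proof is Lemma~\ref{lem:key}.
It mentions neither admissibility nor defence, and it replaces both iterations of the original proof along with their termination arguments.
We are not aware of an earlier appearance of this lemma, of Example~\ref{ex:counter} or of Theorem~\ref{thm:exact}.

One might hope to discard reverse attacks under Contraposition and then quote Dung's lemma.
However, \citet{HPS2017} point out that even under Contraposition, a set that is admissible with reverse attacks need not be admissible without them.
Algorithms and complexity for \abap\ are studied by \citet{LWJ2021}, and \citet{DDKRUW2024} address the possible absence of complete and grounded extensions by redefining the semantics through set-to-set attacks.
For differences between finite and infinite frameworks in abstract argumentation, see \citet{BS2015}.

We have not determined the analogue of Theorem~\ref{thm:exact} for Weak Contraposition, as Lemmas~\ref{lem:local} and~\ref{lem:one} use the freedom to contrapose at an assumption of our choosing.

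\section{Conclusions}
\label{sec:concl}

For frameworks with no infinite ascending chain of preferences, including all finite ones, the Fundamental Lemma of \abap\ follows from one extremal choice and one application of Contraposition.
For arbitrary infinite frameworks satisfying Contraposition it can fail.
The preference orders that guarantee it under Contraposition are exactly those in which at most one assumption lies above an infinite ascending chain.

\end{document}
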